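\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Exa}{Example}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\Rg}{\mathcal{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}[1]{\xrightarrow{#1}}

\title{On Computing All Attack Bounds that Admit Nonblocking Supervisors Resilient to Smart Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su proved that one can decide whether a finite discrete event system has a nonblocking supervisor resilient to all smart sensor attacks. His attacker sees the same events as the supervisor and replaces each by a possibly empty string of length at most a known $n$. The procedure treats one $n$ at a time, with a triply exponential time bound. For regular damage and replacement languages, we compute the set of \emph{all} $n$, including $n=\infty$, for which such a supervisor exists. The key is a cutoff: solvability for one explicit bound implies solvability for every finite bound. When every event can be erased, as in Su's model, the cutoff and the running time are singly exponential. In that model we also synthesize a finite-state maximally permissive solution for every solvable $n$, and we show that the problem is EXPTIME-complete for every fixed finite $n$, even under full observation. When some events cannot be erased, for instance because they are protected, the set is computable in doubly exponential time, but maximally permissive solutions need not exist. Examples show that the singly and doubly exponential cutoffs are both unavoidable.
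\end{abstract}

\noindent\textbf{Key words:} discrete event systems, smart sensor attacks, resilient supervisory control, maximal permissiveness, computational complexity

\section{Introduction}

A supervisor in the Ramadge--Wonham framework \cite{RW87} knows its plant only through the events reported to it. An intruder who edits these reports can make it issue a legitimate command at the wrong moment. Such a sensor attack is called \emph{smart} if it can cause damage although the edited reports always look like normal operation. The designer would like a nonblocking supervisor against which no smart attack exists.

The literature approaches this goal in two ways. One fixes a model of the possible edits and requires correct behaviour under all of them, whether or not they can be noticed \cite{WTH19,WBSP,GLM21}. A recent example is \cite{LWCY26}, which characterizes the languages that nonblocking control can achieve when each attackable transition has its own replacement language. The other way takes covertness into account. Covert attacks on a given supervisor are synthesized in \cite{Su18,GKKL20}, and \cite{GKKL20} considers both bounded and unbounded insertions. On the side of the defender, \cite{LZS19} searches for resilient supervisors of bounded size, and \cite{TLS23} decides whether a supervisor has a control-equivalent version that resists covert actuator attacks.

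The closest work is Su's theorem \cite{Su20} that the existence of a nonblocking supervisor resilient to smart sensor attacks is decidable. It leaves three matters unsettled. First, the designer must know a bound $n$ on the length of the string that replaces one event. This number describes the attacker and is rarely known. Running the procedure for $n=1,2,\dots$ does not terminate if every answer is positive. Second, the stated running time is triply exponential, and no lower bound is given. Third, the supervisor obtained may be needlessly restrictive, and Su asks whether his construction could deliver a maximally permissive one.

We consider a finite plant, a regular damage language, and an attacker who sees exactly the observable events and draws replacements from regular languages. The model is \emph{erasing} if every event may be replaced by the empty string, as in \cite{Su20}. Below, $N$ is the number of states of the plant combined with the damage automaton, $\Sigma$ is the alphabet, and $d$ is the size of an automaton for the replacement languages. Unrestricted replacements have $d=1$.

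Our first contribution is to compute the set of all bounds $n\in\{1,2,\dots,\infty\}$ that admit a nonblocking resilient supervisor (Theorem~\ref{thm:main}). This takes time $2^{O(N^2d^2+|\Sigma|)}$ in erasing models. It takes doubly exponential time in general, which covers the combination of protected events and arbitrary regular damage languages that \cite{Su20} sets aside. The result rests on a cutoff (Theorem~\ref{thm:cutoff}) beyond which all finite bounds have the same answer. Our second contribution concerns erasing models. Whenever a solution for a finite $n$ exists, we construct a finite-state one that is maximally permissive among all solutions, in time $(n+1)^{O(Nd)}2^{O(|\Sigma|)}$, and we treat $n=\infty$ likewise (Theorem~\ref{thm:max}). One protected event can make maximal solutions disappear. Our third contribution is a set of lower bounds (Theorem~\ref{thm:lower}). For fixed finite $n$ and unrestricted replacements, the problem is EXPTIME-complete under full observation, and the time $2^{O(N+|\Sigma|)}$ is optimal up to the constant in the exponent. The largest solvable bound can be exponential in $N$ in erasing models and doubly exponential in general.

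Several ideas are borrowed. The risky pairs of \cite{Su20} reappear as Corollary~\ref{cor:risky}. Securing nonblockingness by maximal strings of control decisions is due to Yin and Lafortune \cite{YL16}, who solved the attack-free problem. The cutoff adapts the alternating-colour technique of Kupferman, Piterman and Vardi \cite{KPV09}, which Zimmermann \cite{Zim13} used to find optimal bounds in parametric games. We use the breakpoint construction of Miyano and Hayashi \cite{MH84} several times. For a single bound, the general model has the quantifier pattern of the three-player games of Chatterjee and Doyen \cite{CD14}, so a doubly exponential procedure is to be expected there. Our point is that all bounds can be handled together.

Section~2 gives an example, and Section~3 defines the model. Section~4 characterizes the existence of a smart attack. Section~5 constructs maximally permissive supervisors. Section~6 contains the cutoff, the main theorem and the lower bounds. Section~7 concludes, and the longer proofs are in the Appendix.

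\section{A motivating example: attack on a press}

When a workpiece enters a press, a sensor reports that it is seated ($a$) or jammed ($e$). A seated piece can be turned by one notch ($b$) any number of times, while a jammed piece cannot move. A stroke ($f$) finishes a seated piece and wrecks the tool on a jammed one. The plant is
\[
x_0\tr{a}x_1,\quad x_1\tr{b}x_1,\quad x_1\tr{f}x_2,\qquad x_0\tr{e}x_3,\quad x_3\tr{f}\bot .
\]
All events are observable, and $b,f$ are controllable. The states $x_2,x_3$ are marked, and $\bot$ means damage.

A nonblocking supervisor must allow $f$ after some report $ab^j$. If $j$ is the least such number, an attacker can cause damage exactly when it can replace the single event $e$ by the $j+1$ events $ab^j$. Hence turning the piece $n$ times before the stroke defeats all attackers with bound $n$, and no supervisor defeats an unbounded attacker. Thus the unbounded problem does not tell us what happens for large finite bounds. If the piece could be turned only $J$ times, the solvable bounds would be $1,\dots,J$. We want an algorithm that tells these situations apart and finds $J$.

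The example also shows why permissiveness needs attention. A supervisor that allows exactly $n$ turns is resilient, but so is the larger one that allows any number of turns and permits the stroke from the $n$th turn on.

\section{The attack model}

\subsection{Background on supervisory control}

The plant is a deterministic finite automaton $G=(X,\Sigma,\xi,x_0,X_m)$ with a partial transition map, closed language $L(G)$ and marked language $L_m(G)$. The alphabet is partitioned as $\Sigma_c\,\dot\cup\,\Sigma_{uc}$ by controllability and as $\Sigma_o\,\dot\cup\,\Sigma_{uo}$ by observability, with $\Sigma_o\neq\varnothing$. The projection onto $\Sigma_o^*$ is $P_o$, and $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$ is the set of control patterns. We write $\Np=\{1,2,\dots\}$.

A regular damage language $L_{dam}\subseteq L(G)$ is given by a deterministic automaton. After taking the product with this automaton, we may assume that $L_{dam}$ consists of the strings that lead to a set $X_d\subseteq X$. We put $N=|X|$.

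A \emph{supervisor} is a map $V:\Sigma_o^*\to\Gamma$. It is \emph{finite-state} if a Moore machine computes it. The language $L(V/G)$ is the least set that contains $\epsilon$ and contains $s\sigma$ whenever $s\in L(V/G)$, $s\sigma\in L(G)$ and $\sigma\in V(P_o(s))$. The supervisor is \emph{safe} if $L(V/G)\cap L_{dam}=\varnothing$. It is \emph{nonblocking} if every string of $L(V/G)$ extends to a string of $L(V/G)\cap L_m(G)$.

For $B\subseteq X$, $\gamma\in\Gamma$ and $\sigma\in\Sigma_o$, let $U(B,\gamma)$ be the set of states reachable from $B$ by strings over $\gamma\cap\Sigma_{uo}$, and let
\[
F(B,\gamma,\sigma)=\begin{cases}\{\xi(x,\sigma):x\in U(B,\gamma),\ \xi(x,\sigma)\text{ defined}\}&\text{if }\sigma\in\gamma,\\ \varnothing&\text{otherwise.}\end{cases}
\]
Both maps are monotone in $\gamma$ and distribute over unions in $B$. The \emph{estimates} of $V$ are $q_V(\epsilon)=\{x_0\}$ and $q_V(t\sigma)=F(q_V(t),V(t),\sigma)$. The strings of $L(V/G)$ with observation $t$ reach exactly the states in $U(q_V(t),V(t))$. The observations of normal operation form the tree
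\[
T_V=P_o(L(V/G))=\{t:q_V(t)\ne\varnothing\},
\]
whose elements we call \emph{nodes}.

\subsection{Smart sensor attacks with a length bound}

Each $\sigma\in\Sigma_o$ has a regular \emph{replacement language} $R_\sigma\subseteq\Sigma_o^*$ that contains a string of length at most one. These languages are given by one deterministic automaton with state set $Y$, partial transition map $\delta$ and accepting set $Y_f$, which accepts $R_\sigma$ from an entry state $y_\sigma$. We put $d=|Y|$. The event $\sigma$ is \emph{protected} if $R_\sigma=\{\sigma\}$. The model is \emph{erasing} if $\epsilon\in R_\sigma$ for all $\sigma$.

For $n\in\Np\cup\{\infty\}$ let $\Delta_n(\sigma)=\{u\in R_\sigma:|u|\le n\}$. An \emph{$n$-attack} is a map $A:\Sigma_o^*\to\Sigma_o^*$ with $A(\epsilon)=\epsilon$ and $A(t\sigma)\in A(t)\Delta_n(\sigma)$ for all $t$ and $\sigma$. As in the transducer model and the proofs of \cite{Su20}, a replacement may depend on the whole past. The attack is \emph{regular} if a finite transducer computes it. Under attack the plant is controlled by $V\circ A$.

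\begin{Def}
An $n$-attack $A$ is \emph{smart} for $V$ if it is covert and can cause damage, that is,
\[
A(P_o(L(V\circ A/G)))\subseteq T_V\qquad\text{and}\qquad L(V\circ A/G)\cap L_{dam}\neq\varnothing .
\]
An \emph{$n$-solution} is a safe nonblocking supervisor for which no $n$-attack is smart. An $n$-solution $V$ is \emph{maximally permissive} if no $n$-solution $V'$ has $L(V/G)\subsetneq L(V'/G)$.
\end{Def}

These are the weak attacks of \cite{Su20}. They include the strong ones, so an $n$-solution resists both kinds.

\begin{Prob}
Compute the \emph{resilience range} $\Rg=\{n\in\Np\cup\{\infty\}:\text{an $n$-solution exists}\}$, and construct an $n$-solution for a given $n\in\Rg$.
\end{Prob}

The range is downward closed. It is therefore $\{1,\dots,n^*\}$ for some $n^*\ge0$, or $\Np$, or $\Np\cup\{\infty\}$.

\begin{Rem}
The problem of \cite{Su20} is to decide $n\in\Rg$ for one finite $n$ in an erasing model. If all strings of length at most $n$ may be used, take $R_\sigma=\Sigma_o^*$ and $d=1$. If the replacements are listed, take their prefix tree as the automaton and use the bound $\infty$.

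There are two differences of convention. First, \cite{Su20} admits only finite-state supervisors and regular attacks. By Theorems~\ref{thm:attack} and~\ref{thm:main} this gives the same range. Second, it defines covertness by the language of an automaton realizing $V$, which contains $T_V$, while its risky pairs use $T_V$. In erasing models the two readings give the same closed-loop solutions. Indeed, we may set $V(t)=\Sigma_{uc}$ outside $T_V$. An attack that would leave $T_V$ can then erase all events from that moment on, which keeps it in $T_V$ and disables nothing that was enabled before. In non-erasing models we always mean covertness with respect to $T_V$.
\end{Rem}

\section{A condition characterizing the existence of a smart attack}

Fix $V$ and $n$. A \emph{position} is a pair $(t,B)$ with $t\in T_V$ and $\varnothing\ne B\subseteq X$. Here $t$ is what the supervisor has been told, and $B$ is the attacker's estimate of the true state. The initial position is $(\epsilon,\{x_0\})$. A position is \emph{harmful} if $U(B,V(t))\cap X_d\neq\varnothing$. An event $\sigma\in\Sigma_o$ is \emph{possible} at $(t,B)$ if $B'=F(B,V(t),\sigma)$ is nonempty. In that case there is a \emph{$\sigma$-move} to $(tu,B')$ for each $u\in\Delta_n(\sigma)$ with $tu\in T_V$.

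The set $E$ of \emph{exposed} positions is the least set closed under the following rule: a position is in $E$ if, for some possible event $\sigma$, all of its $\sigma$-moves end in $E$. The rule applies in particular when a possible event has no move.

\begin{Theo}\label{thm:attack}
A smart $n$-attack for $V$ exists if and only if some path of moves, with all its positions outside $E$, leads from the initial position to a harmful one. If $V$ is finite-state, the attack can be chosen regular.
\end{Theo}

A regular attack uses only finitely many replacement strings. So a finite-state supervisor that is an $n$-solution for all finite $n$ is also an $\infty$-solution.

For erasing models the condition reduces to Su's criterion. An \emph{attack path} is a sequence of pairs $(t_j,x_j)\in T_V\times X$, $0\le j\le l$, that starts at $(\epsilon,x_0)$ and satisfies
\[
x_{j}\in F(\{x_{j-1}\},V(t_{j-1}),\sigma_j),\qquad t_j\in t_{j-1}\Delta_n(\sigma_j)
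\]
for some events $\sigma_1,\dots,\sigma_l\in\Sigma_o$. It is \emph{risky} if $U(\{x_l\},V(t_l))\cap X_d\ne\varnothing$.

\begin{Cor}[cf.\ {\cite[Theorem 1]{Su20}}]\label{cor:risky}
In an erasing model $E=\varnothing$, and a smart $n$-attack exists if and only if a risky attack path exists.
\end{Cor}

\begin{proof}
Every possible event has a move with $u=\epsilon$, so the empty set is closed under the rule. Since $U$ and $F$ distribute over unions, a harmful position is reachable exactly when a risky attack path exists.
\end{proof}

\section{Maximally permissive resilient supervisors in erasing models}

Throughout this section the model is erasing and $n$ is fixed. Put $\nu=n+1$ if $n$ is finite and $\nu=2$ if $n=\infty$.

Suppose that two unfinished replacements agree in the true plant state and in the state of the replacement automaton. Then the shorter one can be continued in every way in which the longer one can. It is therefore enough to keep one timer for each such pair of states.

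Add to $Y$ an isolated accepting state $y_*$. A \emph{configuration} is a pair $c=(q,\tau)$ with $\varnothing\neq q\subseteq X$ and a map $\tau$ from $X\times Y$ to $\{0,\dots,n\}$. For $n=\infty$ the values are $0$ and $\infty$, with $\infty-1=\infty$. There are $K\le 2^N\nu^{N(d+1)}$ configurations. The initial one, $c_{in}$, has $q=\{x_0\}$, $\tau(x_0,y_*)=n$, and all other values $0$.

Let $D(\tau,\gamma)$ be the least set $D\subseteq X$ such that
\begin{itemize}
\item $x\in D$ whenever $\tau(x,y)>0$ for some accepting $y$;
\item $F(D,\gamma,\alpha)\subseteq D$ for all $\alpha\in\Sigma_o$.
\end{itemize}
If $q'=F(q,\gamma,\sigma)$ is nonempty, the \emph{successor} of $c$ under $(\gamma,\sigma)$ is $(q',\tau')$, where
\[
\tau'(x,y)=\begin{cases}
n\quad\text{if $x\in F(D(\tau,\gamma),\gamma,\alpha)$ and $\delta(y_\alpha,\sigma)=y$ for some $\alpha\in\Sigma_o$},\\
\max\bigl(\{0\}\cup\{\tau(x,y')-1:\delta(y',\sigma)=y\}\bigr)\quad\text{otherwise.}
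\end{cases}
\]
Starting from $c_{in}$, a supervisor $V$ thus assigns a configuration $c_V(t)=(q_V(t),\tau_t)$ to each node $t$.

\begin{Lem}\label{lem:timer}
For $t\in T_V$, some attack path ends in $(t,x)$ if and only if $x\in D(\tau_t,V(t))$.
\end{Lem}

\begin{proof}
Let $D_t$ be the set of $x$ such that an attack path ends in $(t,x)$. We use induction on $|t|$. The set $D_\epsilon$ is the closure of $\{x_0\}$ under erased events, which is $D(\tau_\epsilon,V(\epsilon))$. Let $t\neq\epsilon$. Unfolding the update rule and using the induction hypothesis, $\tau_t(x,y)$ is the maximum of $0$ and the numbers $n+1-|u|$ over all $t',u,\alpha$ with
\[
t=t'u,\quad u\ne\epsilon,\quad x\in F(D_{t'},V(t'),\alpha),\quad \delta(y_\alpha,u)=y .
\]
So $\tau_t(x,y)>0$ for some accepting $y$ exactly when an attack path enters $(t,x)$ by a nonempty replacement. Closing these states under erased events gives $D_t$.
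\end{proof}

\begin{Def}
A pattern $\gamma$ is \emph{admissible} at $c=(q,\tau)$ if
\begin{enumerate}
\item[(A1)] $U(q\cup D(\tau,\gamma),\gamma)\cap X_d=\varnothing$;
\item[(A2)] each controllable event of $\gamma$ is defined at some state of $U(q,\gamma)$;
\item[(A3)] each $x\in U(q,\gamma)$ has $U(\{x\},\gamma)\cap X_m\ne\varnothing$, or $F(\{x\},\gamma,\sigma)\neq\varnothing$ for some $\sigma\in\Sigma_o$.
\end{enumerate}
For a set $Z$ of configurations, $\gamma$ is \emph{$Z$-admissible} at $c$ if, in addition, all successors of $c$ under $\gamma$ lie in $Z$.
\end{Def}

\begin{Def}
Let $c=(q,\tau)$ and $x\in q$. A \emph{$Z$-plan} for $(c,x)$ is a sequence $\gamma_0\sigma_1\gamma_1\cdots\sigma_l\gamma_l$, $l\geq0$, with the following properties.
\begin{itemize}
\item With $B_0=\{x\}$ and $B_{i+1}=F(B_i,\gamma_i,\sigma_{i+1})$, we have $U(B_l,\gamma_l)\cap X_m\ne\varnothing$.
\item With $c_0=c$ and $c_{i+1}$ the successor of $c_i$ under $(\gamma_i,\sigma_{i+1})$, each $\gamma_i$ is $Z$-admissible at $c_i$.
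\end{itemize}
The set $Z$ is \emph{viable} if $(c,x)$ has a $Z$-plan for all $c=(q,\tau)\in Z$ and $x\in q$.
\end{Def}

A union of viable sets is viable, so there is a largest viable set $Z_*$.

\begin{Theo}\label{thm:max}
In an erasing model, $n\in\Rg$ if and only if $c_{in}\in Z_*$. In that case there is a finite-state maximally permissive $n$-solution with $\nu^{O(Nd)}$ states. The test and the construction take time $\nu^{O(Nd)}2^{O(|\Sigma|)}$.
\end{Theo}

The supervisor executes one plan after another, and each plan is lexicographically greatest among those with the same observations. Any larger solution retains the marked string that a plan provides, so it cannot enlarge that plan. The erasing assumption cannot be dropped.

\begin{Exa}\label{ex:nomax}
Let all events be observable and only $b$ controllable. Protect $h$, and let $R_\sigma=\Sigma^*$ for the other events. The plant is
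\[
x_0\tr{a}x_1\tr{b}x_2\tr{h}x_1,\qquad x_0\tr{e}x_3\tr{b}x_4\tr{e}x_5\tr{h}x_4,
\]
with $X_m=\{x_1,x_3\}$ and $X_d=\{x_4\}$. The safe closed loops are the prefix closures $L_j$ of $\{e,a(bh)^j\}$ for $j\geq 0$, and their union $L_\infty$. All of them are nonblocking. An attack that permits $eb$ also permits every $eb(eh)^i$ and must report all these events $h$. So it is not covert for any $L_j$ with $j$ finite. For $L_\infty$ there is a smart $1$-attack. It reports an initial $e$ as $a$, then erases $b$, reports each later $e$ as $b$, and otherwise changes nothing. Hence, for every $n$, the $n$-solutions form the chain $L_0\subsetneq L_1\subsetneq\cdots$, which has no maximal element.
\end{Exa}

\section{Deciding the existence of resilient supervisors for all bounds}

We return to arbitrary replacement languages. The aim is a single automaton, independent of $n$, that searches for reasons why a supervisor fails. The bound will only limit how long this automaton may go without a certain kind of transition.

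A \emph{label} is a triple $(\gamma,\mu,\pi)$. Here $\gamma\in\Gamma$, $\mu$ is a partial map from $X$ to $\Sigma_o\times X$, and $\pi$ is a partial map from nonempty subsets of $X$ to $\Sigma_o$. The map $\mu$ points towards marked states, and $\pi$ names events that expose the attacker. In erasing models we allow only the empty map $\pi$. The label is \emph{legal} at $q\neq\varnothing$ if
\begin{enumerate}
\item[(L1)] $U(q,\gamma)\cap X_d=\varnothing$;
\item[(L2)] $\dom\mu=\{x\in U(q,\gamma):U(\{x\},\gamma)\cap X_m=\varnothing\}$, and $\mu(x)=(\sigma,x')$ implies $x'\in F(\{x\},\gamma,\sigma)$;
\item[(L3)] $F(B,\gamma,\pi(B))\ne\varnothing$ for all $B\in\dom\pi$, and the map $B\mapsto F(B,\gamma,\pi(B))$, restricted to those $B\in\dom\pi$ with $\epsilon\in R_{\pi(B)}$, has no cycle.
\end{enumerate}
A \emph{labelling} assigns a label $(V(t),\mu_t,\pi_t)$ to every $t\in\Sigma_o^*$, and so includes a supervisor $V$. Let $C=\{(t,B):t\in T_V,\ B\in\dom\pi_t\}$. The $\pi_t(B)$-moves from a position $(t,B)\in C$ are called \emph{challenge moves}.

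\begin{Def}
A labelling is an \emph{$n$-certificate} if the label of each $t\in T_V$ is legal at $q_V(t)$ and
\begin{enumerate}
\item[(C1)] there is no infinite chain of steps $(t,x)\to(t\sigma,x')$ with $t\in T_V$ and $\mu_t(x)=(\sigma,x')$;
\item[(C2)] every challenge move ends in $C$, and there is no infinite path of challenge moves;
\item[(C3)] no path with all its positions outside $C$ leads from the initial position to a harmful one.
\end{enumerate}
\end{Def}

\begin{Lem}\label{lem:cert}
A supervisor is an $n$-solution if and only if it is part of an $n$-certificate.
\end{Lem}

\begin{proof}
Take an $n$-certificate. Condition (L1) gives safety. By (L2) and (C1), following the maps $\mu_t$ from any state reached in closed loop ends at a state from which enabled unobservable events lead to $X_m$. So $V$ is nonblocking. Well-founded induction along challenge moves gives $C\subseteq E$. By (C3) and Theorem~\ref{thm:attack}, there is no smart attack.

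Conversely, let $V$ be an $n$-solution. Let $\mu_t(x)$ give the first observable event, and the state after it, on a closed-loop continuation to $X_m$ with the fewest observable events. This gives (L2) and (C1). Take $C=E$. Generate $E$ by transfinite iteration of its rule, and let $\pi_t(B)$ be an event by which $(t,B)$ enters $E$. Challenge moves lead to earlier stages, which gives (L3) and (C2). Theorem~\ref{thm:attack} gives (C3). In erasing models $E=\varnothing$, so $\pi_t$ is empty as required.
\end{proof}

A \emph{branch} $\sigma_0\sigma_1\cdots\in\Sigma_o^\omega$ of a labelling determines an infinite word. Its $j$th letter is $(q_V(t),V(t),\mu_t,\pi_t,\sigma_j)$, where $t=\sigma_0\cdots\sigma_{j-1}$. We define a nondeterministic automaton $\mathcal A$ that reads such words. Its states are $\mathsf{idle}$, $\top$, the plant states, and the states $\langle B,i\rangle$ and $\langle B,y,i\rangle$ with $\varnothing\neq B\subseteq X$, $y\in Y$ and \emph{type} $i\in\{0,1\}$. The initial states are $\mathsf{idle}$ and $\langle\{x_0\},0\rangle$.

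On a letter $(q,\gamma,\mu,\pi,\sigma)$ with $q=\varnothing$, the only transition is $\top\to\top$. If $q\ne\varnothing$, a transition consists of finitely many internal steps, possibly none, followed by one reading step. The internal steps are:
\begin{enumerate}
\item $\mathsf{idle}\to\top$ if the label is illegal at $q$; $\mathsf{idle}\to x$ for $x\in\dom\mu$; and $\mathsf{idle}\to\langle B,1\rangle$ for $B\in\dom\pi$.
\item $\langle B,y,i\rangle\to\langle B,i\rangle$ if $y\in Y_f$.
\item For $B\notin\dom\pi$: $\langle B,0\rangle\to\top$ if $U(B,\gamma)\cap X_d\neq\varnothing$; and $\langle B,0\rangle\to\langle B',y_\alpha,0\rangle$ if $\alpha\in\Sigma_o$ and $B'=F(B,\gamma,\alpha)\ne\varnothing$.
\item $\langle B,1\rangle\to\top$ if $B\notin\dom\pi$; and $\langle B,1\rangle\to\langle B',y_\alpha,1\rangle$ if $\alpha=\pi(B)$ and $B'=F(B,\gamma,\alpha)\neq\varnothing$.
\end{enumerate}
The reading steps are
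\[
\mathsf{idle}\to\mathsf{idle},\qquad \top\to\top,\qquad x\to x'\ \text{ if }\mu(x)=(\sigma,x'),\qquad \langle B,y,i\rangle\to\langle B,\delta(y,\sigma),i\rangle,
\]
the last when $\delta(y,\sigma)$ is defined. In erasing models we omit type $1$, keep only singletons $B$, and in step~3 let $B'$ be any singleton subset of $F(B,\gamma,\alpha)$. The number $k$ of states of $\mathcal A$ is then $O(Nd)$. In general $k=O(2^Nd)$.

A transition is \emph{stale} if it starts in a state $\langle B,y,i\rangle$ and has no internal step. Otherwise it is \emph{fresh}. For finite $n$, a run is \emph{$n$-bounded} if it has no $n$ consecutive stale transitions. An infinite run is \emph{$\infty$-bounded} if it has infinitely many fresh transitions. The accepting states are $\top$, the plant states, and the states of type $1$. No transition leaves this set. A word is \emph{$n$-faulty} if it has an infinite $n$-bounded run that enters the accepting set.

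\begin{Lem}\label{lem:aut}
A labelling is an $n$-certificate if and only if none of its branches gives an $n$-faulty word.
\end{Lem}

\begin{proof}
The state $\langle B,i\rangle$, while the letter of node $t$ is being read, stands for the position $(t,B)$. A move with an empty replacement corresponds to internal steps. A move with a replacement $u\neq\epsilon$ corresponds to a fresh transition, then $|u|-1$ stale ones, and then step~2. That step is available exactly when $u\in R_\alpha$ and $tu\in T_V$, and it makes the next transition fresh. In an infinite $n$-bounded run every replacement is therefore completed and has length at most $n$. Conversely, every move can be simulated within the bound.

An infinite $n$-bounded run that enters the accepting set is of one of five kinds.
\begin{itemize}
\item It reaches $\top$ directly from $\mathsf{idle}$, which witnesses an illegal label.
\item It reaches $\top$ from type $0$, which witnesses a failure of (C3).
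\item It reaches $\top$ from type $1$, which witnesses a challenge move that leaves $C$.
\item It stays among the plant states, which witnesses a failure of (C1).
\item It stays in type $1$, which witnesses an infinite path of challenge moves.
\end{itemize}
Conversely, each such failure gives a run of the corresponding kind on some branch. For the last kind we may assume that all labels are legal. Then (L3) forces the path to contain infinitely many nonempty replacements, so its nodes determine a branch. In erasing models the restriction to singletons is justified by Corollary~\ref{cor:risky}.
\end{proof}

Consider now a game $\mathcal G_n$ that starts with $q=\{x_0\}$. In each round Defender picks a label $(\gamma,\mu,\pi)$, Challenger picks $\sigma\in\Sigma_o$, the letter $(q,\gamma,\mu,\pi,\sigma)$ is produced, and $q$ becomes $F(q,\gamma,\sigma)$. Defender wins if the resulting word is not $n$-faulty. His strategies are the labellings. By Lemmas~\ref{lem:cert} and~\ref{lem:aut}, he has a winning strategy exactly when $n\in\Rg$.

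\begin{Theo}\label{thm:cutoff}
Let $n_0=2^{N+1}9^k$. If $n_0\in\Rg$, then $\Np\subseteq\Rg$.
\end{Theo}

\begin{Lem}\label{lem:solve}
For every $n\in\Np\cup\{\infty\}$, one can decide whether $n\in\Rg$ and, if so, compute a finite-state $n$-solution. For $n\le n_0$ and for $n=\infty$ this takes doubly exponential time in the size of the plant and the replacement automaton.
\end{Lem}

We can now state the main result.

\begin{Theo}\label{thm:main}
Let a finite plant, a regular damage language and regular replacement languages be given as in Section~3.
\begin{enumerate}
\item The resilience range $\Rg$ is computable in doubly exponential time. If it is finite, it has at most $2^{O(2^Nd)}$ elements. For each $n\in\Rg$ a finite-state $n$-solution is computable.
\item If the model is erasing, $\Rg$ is computable in time $2^{O(N^2d^2+|\Sigma|)}$. If it is finite, it has at most $2^{O(Nd)}$ elements. For each $n\in\Rg$ a finite-state maximally permissive $n$-solution is computable in time $\nu^{O(Nd)}2^{O(|\Sigma|)}$, where $\nu=n+1$ for finite $n$ and $\nu=2$ for $n=\infty$.
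\end{enumerate}
\end{Theo}

\begin{proof}
Test whether $\infty\in\Rg$. If so, $\Rg=\Np\cup\{\infty\}$. If not, test whether $n_0\in\Rg$. If so, $\Rg=\Np$ by Theorem~\ref{thm:cutoff}. Otherwise $\Rg=\{1,\dots,n^*\}$ with $n^*<n_0$, and binary search finds $n^*$ in $O(\log n_0)$ further tests. In general $n_0=2^{O(2^Nd)}$, and Lemma~\ref{lem:solve} provides the tests and the supervisors. In erasing models $n_0=2^{O(Nd)}$, and we use Theorem~\ref{thm:max}. Each test then takes time $(n_0+1)^{O(Nd)}2^{O(|\Sigma|)}=2^{O(N^2d^2+|\Sigma|)}$.
\end{proof}

In particular, the problem of \cite{Su20} is in EXPTIME, even when $n$ is written in binary. The next theorem shows that this, and both cutoffs, cannot be substantially improved.

\begin{Theo}\label{thm:lower}\leavevmode
\begin{enumerate}
\item Let all events be observable and all $R_\sigma$ equal $\Sigma^*$. It is EXPTIME-hard to distinguish $\Rg=\varnothing$ from $\Np\subseteq\Rg$. For each fixed finite $n$, deciding $n\in\Rg$ is EXPTIME-complete and cannot be done in time $2^{o(N+|\Sigma|)}$. Moreover, there is a family of such plants whose $n$-solutions exist but need $2^{\Omega(N+|\Sigma|)}$ states.
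\item For each $m\ge1$ there is a partially observed erasing instance with $N=2m+6$, $d=1$ and $\Rg=\{1,\dots,2^m-1\}$.
\item For each $m\geq1$ there is a partially observed non-erasing instance with $N=O(m)$, $d=O(1)$ and $\Rg=\{1,\dots,m2^{2^m}-1\}$.
\end{enumerate}
\end{Theo}

\section{Conclusions}

For finite plants with regular damage and replacement languages, and attackers who share the supervisor's observations, the length bound need not be supplied in advance. One can compute exactly which bounds can be withstood, and whether a single finite-state supervisor withstands them all. In the erasing model of \cite{Su20} this takes singly exponential time, and every solvable bound has a finite-state maximally permissive solution. The largest finite solvable bound has singly exponential growth in erasing models and doubly exponential growth in general.

We have not determined whether the quadratic exponent in Theorem~\ref{thm:main}(2) is necessary, and we prove no matching time lower bound for Theorem~\ref{thm:main}(1). It would also be useful to have a similar result for a bound on the total number of altered events.

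\section*{Appendix}

We use three published results.
\begin{itemize}
\item In a parity game on a finite graph, one player has a positional winning strategy. For a graph of size $s$ with $p$ priorities, the winner and the strategy can be computed in time $s^{O(p)}$ \cite{Zie98}.
\item A nondeterministic B\"uchi automaton with $k$ states can be converted into a deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities, in time polynomial in that number of states and the size of the alphabet \cite{Pit07}.
\item Alternating space $O(m)$ equals deterministic time $2^{O(m)}$, for $m$ linear or polynomial in the input length \cite{CKS81}.
\end{itemize}

\subsection*{1. Proof of Theorem~\ref{thm:attack}}

Let $A$ be smart. By covertness, each $o\in P_o(L(V\circ A/G))$ gives a position $p(o)=(A(o),q_{V\circ A}(o))$. If $\sigma$ is possible at $p(o)$, there is a $\sigma$-move to $p(o\sigma)$. Hence the complement of the set of these positions is closed under the rule defining $E$, and no $p(o)$ is in $E$. If $s\in L(V\circ A/G)\cap L_{dam}$, the prefixes of $P_o(s)$ give the required path.

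Conversely, take such a path, with events $\sigma_1,\dots,\sigma_l$. For each position outside $E$ and each event possible there, some move ends outside $E$. Fix one. The attack uses the moves of the path while the true observation is a prefix of $\sigma_1\cdots\sigma_l$, and the fixed moves from then on. On an impossible event, and after it, the attack uses fixed replacements of length at most one. Every true observation that can occur leads to a position, so the attack is covert. The observation $\sigma_1\cdots\sigma_l$ leads to a harmful position, so the attack is smart.

Let $V$ be finite-state. Classify a position $(t,B)$ by the state of the Moore machine at $t$, the set $q_V(t)$ and the set $B$. The class determines the possible events, the available replacements and the classes to which they lead. So $E$ is a union of classes, and the fixed replacements can be chosen to depend only on the class and the event. The attack then needs to store only a class and its progress along the finite path. \qed

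\subsection*{2. Proof of Theorem~\ref{thm:max}}

\emph{Necessity.} Let $V$ be an $n$-solution. \emph{Trim} it by deleting from each $V(t)$ the controllable events that are defined at no state of $U(q_V(t),V(t))$. This preserves the closed loop and creates no attack paths, so by Corollary~\ref{cor:risky} the result is an $n$-solution.

For a trimmed solution let $Z=\{c_V(t):t\in T_V\}$. Each $V(t)$ is $Z$-admissible at $c_V(t)$. Indeed, (A1) follows from safety, Corollary~\ref{cor:risky} and Lemma~\ref{lem:timer}, (A2) from trimming, and (A3) from nonblockingness. For $x\in q_V(t)$, a closed-loop continuation from $x$ to $X_m$ yields a $Z$-plan. Thus $Z$ is viable and $c_{in}\in Z\subseteq Z_*$. We have also shown:
\begin{equation}\label{eq:adm}
\text{for a trimmed $n$-solution $V$ and $t\in T_V$, the pattern $V(t)$ is $Z_*$-admissible at $c_V(t)$.}
\end{equation}

\emph{Construction.} Suppose that $c_{in}\in Z_*$. Fix a linear order on $X$, and a linear order on $\Gamma$ that extends inclusion. For $c=(q,\tau)\in Z_*$ and $x\in q$, take the observations $\sigma_1\cdots\sigma_l$ of a shortest $Z_*$-plan for $(c,x)$. Plans correspond to paths in a graph on at most $NK$ pairs of a configuration and a state, so $l<NK$. Among the $Z_*$-plans for $(c,x)$ with these observations, let $\Pi(c,x)$ be the one for which $(\gamma_0,\dots,\gamma_l)$ is lexicographically greatest.

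The supervisor $V$ stores a plan, an index $i$ in it, and a \emph{waiting set} $O\subseteq X$, which is initially empty. The plan and the index determine the current configuration $c=(q,\tau)$. To \emph{start a plan}, $V$ first sets $O:=q$ if $O$ is empty; we call this a \emph{refill}. It then removes the least element $x$ from $O$ and adopts $\Pi(c,x)$ with $i=0$. A plan is started at the root.

At index $i$ the supervisor issues $\gamma_i$. On observing $\sigma$ with $F(q,\gamma_i,\sigma)\ne\varnothing$, it replaces $O$ by
\[
\{\min F(\{x\},\gamma_i,\sigma):x\in O,\ F(\{x\},\gamma_i,\sigma)\ne\varnothing\}.
\]
If $i<l$ and $\sigma=\sigma_{i+1}$, it increases $i$. Otherwise it starts a plan at the successor configuration. After any other observation it issues $\Sigma_{uc}$ forever.

On $T_V$ we always have $O\subseteq q$, and all patterns are $Z_*$-admissible. So all configurations reached are in $Z_*$, and $V$ is well defined. It has at most $(NK)^22^N+1$ states. By (A1), Lemma~\ref{lem:timer} and Corollary~\ref{cor:risky}, it is safe and admits no smart $n$-attack.

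\emph{Nonblockingness.} Call a pair $(t,x)$ with $x\in U(q_V(t),V(t))$ \emph{stuck} if no closed-loop continuation leads from it to $X_m$. Suppose that a stuck pair exists. Every continuation of a stuck pair is stuck. By (A3) we therefore obtain an infinite sequence of stuck pairs $(t_j,z_j)$ with
\[
t_{j+1}=t_j\alpha_j,\qquad z_{j+1}=\min F(\{z_j\},V(t_j),\alpha_j).
\]
Here $z_j\in q_V(t_j)$ for $j\ge1$. Plans are finite, so infinitely many plans start along this branch. Each start removes an element of $O$, and only a refill increases $|O|$. Hence there are infinitely many refills.

At a refill at $t_j$ with $j\geq1$, the state $z_j$ enters $O$. A state for which a plan is started is not stuck, because $V$ follows that plan along its observations. So for $h\ge j$ the state $z_h$ is never removed at $t_h$, and the update puts $z_{h+1}$ in $O$. Thus $O$ is never empty again, and no further refill occurs. This is a contradiction.

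\emph{Maximality.} Let $V'$ be an $n$-solution with $L(V/G)\subseteq L(V'/G)$. We may assume that it is trimmed. By (A2), each controllable event of $V(t)$, $t\in T_V$, occurs in $L(V/G)$ after a string with observation $t$. Hence $V(t)\subseteq V'(t)$ on $T_V$.

Suppose that the inclusion is strict at some node, and let $t$ be a shortest such node. Let $\Pi(c,x)=\gamma_0\sigma_1\cdots\sigma_l\gamma_l$ be the plan in force at $t$, started at the prefix $t_0$ of $t$. The two supervisors agree on all proper prefixes of $t_0$, so $c_{V'}(t_0)=c$. Put $\gamma_i'=V'(t_0\sigma_1\cdots\sigma_i)$. These nodes are in $T_V\subseteq T_{V'}$, and $\gamma_i'\supseteq\gamma_i$ for all $i$, strictly for some $i$.

The sequence $\gamma_0'\sigma_1\cdots\sigma_l\gamma_l'$ is a $Z_*$-plan for $(c,x)$. It reaches $X_m$ by monotonicity of $U$ and $F$, and its patterns are $Z_*$-admissible by \eqref{eq:adm}. It is lexicographically greater than $\Pi(c,x)$, a contradiction. Hence $V'=V$ on $T_V$, and induction on the length of strings gives $L(V'/G)=L(V/G)$.

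\emph{Running time.} To compute $Z_*$, start with all configurations and repeatedly delete those $c=(q,\tau)$ for which some $x\in q$ has no plan with respect to the current set. There are at most $K$ rounds of graph reachability.

To compute $\Pi(c,x)$, first compute backwards the set $W_i$ of pairs that have a $Z_*$-plan with observations $\sigma_{i+1}\cdots\sigma_l$. Then go forwards. For $i<l$, choose the greatest $Z_*$-admissible $\gamma_i$ for which $(c_{i+1},x')\in W_{i+1}$ for some $x'\in F(B_i,\gamma_i,\sigma_{i+1})$. Finally choose the greatest $Z_*$-admissible $\gamma_l$ with $U(B_l,\gamma_l)\cap X_m\ne\varnothing$. The total time is polynomial in $K$, $2^N$, $|\Gamma|$ and the input size. \qed

\subsection*{3. Proof of Theorem~\ref{thm:cutoff}}

We define one game that does not mention $n$. It is played like $\mathcal G_n$, except that at the end of each round Challenger may also announce a \emph{cut}. The cuts divide the play into \emph{blocks} of rounds. A run of $\mathcal A$ is \emph{prompt} if it has a fresh transition in every completed block. Challenger wins if there are infinitely many cuts and some infinite prompt run enters the accepting set.

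Add to $\mathcal A$ one bit that records whether the current block has had a fresh transition, and end a run if the bit is unset at a cut. The resulting automaton has $2k$ states, and its runs are the prompt runs.

Track the set $S$ of its reachable states and a subset $S'\subseteq S$, initially empty. If $S'\neq\varnothing$, both sets are replaced by their successor sets. If $S'=\varnothing$, the round is a \emph{breakpoint}, and $S'$ becomes the accepting part of the new $S$. If an infinite run enters the accepting set, it stays in $S'$ from the next breakpoint on, so there are finitely many breakpoints. The converse holds by K\"onig's lemma.

Each round therefore starts in one of at most $M=2^N9^k$ states $(q,S,S')$. Challenger's goal is to have infinitely many cuts and finitely many breakpoints. This is a parity condition, so one player has a positional winning strategy.

Suppose that Defender wins, and let $n$ be finite. He plays $\mathcal G_n$ by imagining a cut after every $n$ rounds. Every $n$-bounded run is prompt for these cuts, so the word produced is not $n$-faulty. Hence $\Np\subseteq\Rg$.

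Suppose that Challenger wins with a positional strategy. No play consistent with it has $M$ consecutive rounds without a cut. Otherwise a state $(q,S,S')$ would recur with no cut in between, and Defender would win by repeating the same labels forever. Thus all blocks have at most $M$ rounds. A prompt run then has at most $2M-2$ consecutive stale transitions, so it is $2M$-bounded. Against any labelling, Challenger's strategy therefore produces a $2M$-faulty branch. By Lemmas~\ref{lem:cert} and~\ref{lem:aut}, $n_0=2M\notin\Rg$. \qed

\subsection*{4. Proof of Lemma~\ref{lem:solve}}

Let $n$ be finite. For each state of $\mathcal A$, record the least number of final consecutive stale transitions among the $n$-bounded finite runs that reach it, or record that there is no such run. This table has at most $(n+1)^k$ values. It can be updated deterministically, since a smaller count permits every continuation that a larger one does.

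Keep a second table, initially empty, with the same update rule. Whenever it is empty, declare a breakpoint and reload it with the entries of the updated first table at accepting states. As in the preceding proof, a word is $n$-faulty exactly when there are finitely many breakpoints. So $\mathcal G_n$ is a B\"uchi game whose rounds start in one of at most $2^N(n+1)^{2k}$ states.

For $n=\infty$, add to $\mathcal A$ a bit that records whether the last transition was fresh. The $\infty$-faulty words are then accepted by a B\"uchi automaton with $2k$ states. Determinizing it turns $\mathcal G_\infty$ into a parity game with $O(k)$ priorities whose rounds start in one of $2^{N+O(k\log k)}$ states.

The number of labels is at most $2^{|\Sigma|}(N|\Sigma|+1)^N(|\Sigma|+1)^{2^N}$. Since $k=O(2^Nd)$ and $\log n_0=O(k+N)$, these games can be built and solved in doubly exponential time for $n\le n_0$ and for $n=\infty$. For any $n$, a positional winning strategy of Defender is a finite-state $n$-certificate, and its patterns form a finite-state $n$-solution. \qed

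\subsection*{5. Proof of Theorem~\ref{thm:lower}}

\emph{Part 1.} Take an alternating Turing machine that works on $m$ tape cells, initially holding $a_1\cdots a_m$. We may assume that each non-halting state has two instructions for every scanned symbol and, after adding a step counter, that all computation paths halt. We build a fully observed plant. Its uncontrollable events are $e_0,\dots,e_m,f_0,f_1,g$. Its controllable events are $c_0,c_1$ and, for each cell $i$ and tape symbol $a$, a \emph{read} $r_{i,a}$ and a \emph{write} $w_{i,a}$.

The \emph{memory part} has marked states $[i,a]$ and $[i,a]'$, which \emph{store} $a$, and one damage state $\bot$. There are transitions $x_0\tr{e_i}[i,a_i]$ for $1\le i\le m$, and $[i,a]\tr{g}[i,a]'$. From both $[i,a]$ and $[i,a]'$,
\begin{itemize}
\item $w_{i,b}$ leads to $[i,b]$;
\item $r_{i,b}$ with $b\neq a$ leads to $\bot$;
\item every other controllable event leads to $[i,a]$.
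\end{itemize}

The \emph{program part} begins with $x_0\tr{e_0}\langle p_0,1\rangle$, where $p_0$ is the initial machine state. Let $p$ be non-halting, and suppose that instruction $j\in\{0,1\}$ for $(p,a)$ at cell $i$ writes $b$ and moves to state $p'$ and cell $i'$. We include
\[
\langle p,i\rangle\tr{r_{i,a}}\langle p,i,a\rangle\tr{\theta_j}\langle p,i,a,j\rangle\tr{w_{i,b}}\langle p,i,a,j\rangle'\tr{c_0}\langle p',i'\rangle
\]
and a self-loop $w_{i,b}$ at $\langle p,i,a,j\rangle'$. Here $\theta_j=c_j$ if $p$ is existential and $\theta_j=f_j$ if $p$ is universal. The last transition is omitted if $i'$ is off the tape. The marked program states are the $\langle p,i\rangle$ with $p$ accepting. For a fixed machine, $N+|\Sigma|=\Theta(m)$.

Suppose that the machine accepts, and let $n$ be finite. After $e_0$, let $V$ follow an accepting computation tree. It enables only the next controllable event needed, none at a universal choice, and it performs each write exactly $2n$ times. Everywhere else it issues $\Sigma_{uc}$. This supervisor is safe and nonblocking.

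A risky attack path must enter the memory part by some $e_i$ with $i\geq1$, and later fire $r_{i,b}$ at a node $t$ while the plant stores a symbol other than $b$. Since $V(t)$ enables $r_{i,b}$, the symbol $b$ is the content of cell $i$ in the computation described by $t$. All earlier nodes of the path are prefixes of $t$.

If $t$ contains no write to cell $i$, the plant still stores $a_i=b$. Otherwise, the last group of writes to cell $i$ gives $2n$ consecutive prefixes of $t$ with pattern $\Sigma_{uc}\cup\{w_{i,b}\}$. The path advances by at most $n$ in each move, so it visits at least two of these nodes. It thus fires two consecutive events from $\{g,w_{i,b}\}$. They cannot both be $g$, so the plant comes to store $b$. No later prefix of $t$ enables a write to cell $i$. In both cases the plant stores $b$ at $t$, a contradiction. Hence $\Np\subseteq\Rg$.

Conversely, let $V$ be a $1$-solution. We claim that in each string of $L(V/G)$ beginning with $e_0$, every read of a cell names the symbol last written there, or the initial symbol if there was no write. Otherwise take such a string ending with its first false read, say of cell $i$. Change $e_0$ to $e_i$ and each $f_j$ to $g$. No two events $g$ are adjacent, so the new string leads to $\bot$. Replacing each of its events by the corresponding original event gives a risky attack path with bound $1$. This proves the claim.

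The closed loop therefore simulates the machine faithfully. By nonblockingness, every halting machine configuration that it reaches is accepting, and from every existential one it reaches at least one successor. From every universal one it reaches both, since $f_0$ and $f_1$ are uncontrollable. Induction on the height of the computation tree shows that the machine accepts. Thus rejection implies $\Rg=\varnothing$.

Taking $m$ polynomial in the input length gives EXPTIME-hardness, and Theorem~\ref{thm:max} gives membership. By the time hierarchy theorem, some language is decidable in time $2^{O(\ell)}$ but not in time $2^\ell$ on inputs of length $\ell$. For this language we can take $m=O(\ell)$, which excludes time $2^{o(N+|\Sigma|)}$.

Finally, take a machine that counts in binary on $O(m)$ cells and accepts after at least $2^m$ steps. An $n$-solution with $\kappa$ states gives a closed loop with at most $\kappa N$ states. So some marked state is reached within $\kappa N$ events after $e_0$. Faithfulness forces $\kappa\ge2^m/N$.

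\medskip
\emph{Part 2.} Let $a,e$ be uncontrollable and observable, $u_1,\dots,u_m$ uncontrollable and unobservable, and $b_1,\dots,b_m,f$ controllable and observable. All replacement languages are $\Sigma_o^*$. For $1\le i\le m$ and $\beta\in\{0,1\}$ the plant has
\[
x_0\tr{a}x_1\tr{u_i}(i,0),\qquad (i,\beta)\tr{f}x_2,\qquad x_0\tr{e}x_3\tr{f}\bot .
\]
The event $b_j$ takes $(i,1)$ to $(i,0)$ for $i<j$, takes $(j,0)$ to $(j,1)$, and fixes $(i,\beta)$ for $i>j$. In the remaining cases it takes $(i,\beta)$ to an unmarked deadlock state. Let $X_m=\{x_2,x_3\}$ and $X_d=\{\bot\}$.

After $a$, the states $(i,\beta)$ that the supervisor considers possible encode an $m$-bit counter, initially zero. A nonblocking supervisor can enable $b_j$ only if $j$ is the lowest position holding $0$, and then $b_j$ increments the counter. So it must enable $f$ at some node of length at most $2^m$. There is also a safe nonblocking supervisor that enables $f$ only at length exactly $2^m$.

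The only damage string is $ef$. By Corollary~\ref{cor:risky}, a smart $n$-attack exists exactly when $f$ is enabled at a node of length at most $n$. Hence $\Rg=\{1,\dots,2^m-1\}$.

\medskip
\emph{Part 3.} Divide a binary word into blocks of $m$ bits, ignoring an incomplete last block, and read the blocks as numbers. Call the word \emph{good} if between any two equal blocks there is a larger one. A sequence over $J$ values with this property has length at most $2^J-1$, because its largest value occurs at most once and splits it into two such sequences. The same recursion attains the bound, and gives the familiar ruler sequence. So the longest good words have length
\[
\ell=m(2^{2^m}-1)+m-1=m2^{2^m}-1 .
\]

There is a complete nondeterministic automaton $\mathcal B$ with $O(m)$ states that reads pairs $(w,z)$ of binary words of equal length and rejects exactly when both of the following hold:
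\begin{itemize}
\item $z$ has period $m$;
\item $w$ and $z$ agree on two blocks, and $w$ exceeds $z$ on no block between them.
\end{itemize}
Indeed, $\mathcal B$ either guesses two different bits of $z$ at distance $m$, or checks deterministically that the second condition fails. That check needs the position modulo $m$ and a constant amount of further memory. A word $w$ is good if and only if $\mathcal B$ accepts $(w,z)$ for every $z$.

The plant has controllable observable events $b_0,b_1,f,c$ and uncontrollable observable events $a,e,e',v_0,v_1,s,s',h$. For each state $p$ of $\mathcal B$ it has an uncontrollable unobservable event $u_p$. Its first group of transitions is
\begin{gather*}
x_0\tr{a}x_1,\quad x_1\tr{b_0,\,b_1}x_1,\quad x_1\tr{f}x_2,\quad x_2\tr{s}x_3\tr{c}x_4,\quad x_2\tr{s'}x_5\tr{c}x_3,\\
x_0\tr{e}x_6\tr{f}\bot,\qquad x_0\tr{e'}p_0,
\end{gather*}
where $p_0$ is the initial state of $\mathcal B$. For every transition of $\mathcal B$ from $p$ to $p'$ on $(\beta,\beta')$, and every state $p$, it also has
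\[
p\tr{b_\beta}(p,\beta)\tr{v_{\beta'}}(p,\beta,\beta')\tr{u_{p'}}p',\qquad p\tr{f}p^{(1)}\tr{s}p^{(2)} .
\]
From $p^{(2)}$, the event $c$ leads to $\bot$ if $p$ is not accepting. If $p$ is accepting, it leads to a state with a self-loop $h$. Let $X_m=\{x_3,x_6,p_0\}$ and $X_d=\{\bot\}$. The replacement languages are
\[
R_e=\Sigma_o^*,\qquad R_{e'}=\{e',a\},\qquad R_s=\{s,s'\},\qquad R_{v_\beta}=\{v_\beta,\epsilon\},
\]
and all other observable events are protected. Thus $N=O(m)$ and $d=O(1)$. We identify binary words with words over $\{b_0,b_1\}$.

Let $w$ be good with $|w|=\ell$, and let $n\le\ell$. Let $V$ enable only the controllable events needed to generate the prefixes of $e$, $e'$, $awfs$ and $awfs'c$. It is safe and nonblocking. After a true initial $a$, damage is unreachable. After a true initial $e$, damage requires the replacement $aw$, which is too long.

After a true initial $e'$, a covert attack that causes damage must report $a$ and erase all events $v_\beta$. The plant must then execute the protected letters of $w$, interleaved with some word $z$, followed by $fs$. To have $c$ enabled, the attack must report $s$ as $s'$. But $\mathcal B$ has an accepting run on $(w,z)$, and this run gives the same observation. So $ch$ can follow. The event $h$ is protected and occurs in no string of $T_V$, which contradicts covertness. Hence $V$ is an $n$-solution.

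Conversely, let $V$ be an $n$-solution. Nonblockingness gives a word $w$ with $awf\in L(V/G)$. For every word $w'$ with $aw'f\in L(V/G)$, it also gives $c\in V(aw'fs')$ and $c\notin V(aw'fs)$. If $n>|w|$, then reporting $e$ as $aw$ and forwarding all other events is a smart $n$-attack. So $n\le|w|$.

Suppose that $w$ is not good, and choose $z$ such that $\mathcal B$ rejects $(w,z)$. Consider the attack that reports $e'$ as $a$, erases the events $v_\beta$, and forwards all other events, with one exception. When the true observation after $e'$ has encoded $(w,z)$ and then $f$, it reports $s$ as $s'$.

After a true $a$ or $e$ this attack changes nothing. After $e'$, each forwarded event $b_\beta$ or $f$ is enabled by $V$ and defined at $x_1$, so the report stays in $T_V$. A forwarded $s$ also keeps the report in $T_V$, and $c$ is then disabled. In the exceptional case $c$ is enabled and $awfs'c\in T_V$. All runs of $\mathcal B$ on $(w,z)$ reject, and at least one exists, so $c$ leads to $\bot$ and nothing follows. The attack is therefore a smart $1$-attack, a contradiction. Hence $w$ is good and $n\le|w|\le\ell$. This proves $\Rg=\{1,\dots,\ell\}$. \qed

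\end{document}
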